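\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\psum}{\mathop{{\sum}'}}

\begin{document}

\title{The sampling bias of Langevin splitting schemes\\ with rough or discontinuous forces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order splitting schemes for Langevin dynamics sample the canonical measure up to a bias which, for a $C^\infty$ potential, has a Talay--Tubaro expansion starting at order $h^2$ in the timestep. We determine exactly which Lipschitz potentials on a torus retain the leading term of this expansion. The bias is $O(h^2)$ if and only if the force lies in the Besov space $B^{1/2}_{2,\infty}$. It has the classical coefficient if and only if the force lies in the closure of the smooth functions in that space. For forces of bounded variation, such as those created by an interaction cutoff, the expansion holds with an additional explicit term carried by the surfaces of discontinuity. The results cover all six Strang splittings, including BAOAB, and require no convexity.

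\smallskip\noindent
\emph{Keywords:} Langevin dynamics; splitting schemes; invariant measure; Talay--Tubaro expansion; discontinuous forces.
\end{abstract}

\section{Introduction}

Thermodynamic properties of a molecular system with Hamiltonian $H(q,p)=V(q)+|p|^2/2$ are averages $\mu(\psi)=\int\psi\,d\mu$ under the canonical measure
\[
\mu(dq\,dp)=\rho(q)\,dq\,\kappa(dp),\qquad \rho=Z^{-1}e^{-V}.
\]
Here $q$ belongs to a rectangular torus $\cM$ of dimension $d$, with normalized Lebesgue measure $dq$, and $\kappa$ is the standard Gaussian measure on $\RR^d$. Such averages are commonly estimated along trajectories of the Langevin dynamics
\begin{equation}\label{eq:langevin}
dq_t=p_t\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma}\,dW_t .
\end{equation}
We let the friction $\gamma$ be a positive diagonal matrix. Any diagonal mass matrix $M$ and inverse temperature $\beta$ are then covered, through the change of variables $(q,p)\mapsto\sqrt\beta\,(M^{1/2}q,M^{-1/2}p)$.

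A discretization with timestep $h$ samples a perturbed measure $\mu_h$. Building on \citet{TT90}, \citet{Talay02}, \citet{BO10} and \citet{LM13}, \citet*{LMS} proved that second-order splitting schemes satisfy
\begin{equation}\label{eq:LMS}
\mu_h(\psi)=\mu(\psi)+h^2\int\psi f_2\,d\mu+O(h^4)\qquad\text{when }V\in C^\infty(\cM).
\end{equation}
The function $f_2$ is determined by a Poisson equation whose right-hand side contains third derivatives of $V$. This expansion is the basis both of Romberg extrapolation and of the on-the-fly bias correction proposed in that article. Related expansions, such as those of \citet{AVZ15} and \citet{GJM24}, also concern smooth potentials. The non-asymptotic bias bounds of \citet{LPW24} and \citet{SW24} assume a Lipschitz force, and more regularity to reach second order.

Simulated forces are often not even continuous. A pair potential which is truncated and shifted at a cutoff radius has a force which jumps there; see \citet{THD12} for a numerical study of energy conservation in such simulations. One Verlet step across a jump produces an error of order $h$ instead of $h^3$ \citep{DHN24,TK25}, so the Taylor expansions behind \eqref{eq:LMS} are not available. For kinetic equations with irregular drift, \citet{HLL24,HLL26} prove strong and weak convergence rates for Euler-type schemes on finite time intervals. They allow more general drifts than we do, but do not address second-order accuracy or the leading coefficient of the bias.

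In this article we replace the hypothesis $V\in C^\infty$ by conditions which are necessary and sufficient among Lipschitz potentials, and we compute the change in the coefficient caused by discontinuities. At this regularity the remainder we obtain is $o(h^2)$. The friction is fixed, and unbounded forces are not considered.

\subsection*{Main results and outline}

Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs. The contributions are the following.
\begin{itemize}
\item The $h^2$ term of \eqref{eq:LMS} remains valid whenever $\|\nabla V(\cdot+y)-\nabla V\|_{L^2}=o(|y|^{1/2})$, for instance for every Lipschitz $V\in H^{3/2}$ (Theorem~\ref{thm:main}(i)).
\item If $\nabla V$ has bounded variation, there is still an expansion at order $h^2$, but the coefficient contains a new surface integral (Theorem~\ref{thm:main}(ii)). Smoothing the potential and letting $h\to0$ therefore do not commute.
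\item The conditions are optimal for each individual potential. One observable, the kinetic temperature, detects whether the bias is of second order and whether it has the classical coefficient (Theorem~\ref{thm:converse}).
\end{itemize}

We expand around the force-free dynamics, as in the parametrix method \citep{LMe10,KM17}. The main step identifies the delicate part of the bias with the error of the trapezoidal rule applied to one correlation function of free transport. We also use the mechanism of velocity averaging \citep{GLPS88}, a commutator identity of the type introduced by \citet{CET94}, and the observation of \citet{Pol18} that quadratic increments of a function of bounded variation see only its jumps.

\section{Error estimates for the invariant measure with nonsmooth forces}\label{sec:results}

After fixing notation, we describe the dynamics in Section~\ref{sec:dyn} and the schemes in Section~\ref{sec:schemes}. The expansion is stated in Section~\ref{sec:exp} and its converse in Section~\ref{sec:opt}. The following hypothesis is always in force.

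\medskip\noindent
{\sc Assumption}: $V$ is Lipschitz on $\cM$, and $F$ is a bounded Borel version of $\nabla V$.

\subsection*{Function spaces and notation}

Observables belong to the space $\cS$ of smooth functions whose derivatives of all orders grow at most polynomially in $p$. We write $\delta_yf(q)=f(q+y)-f(q)$, and $f=\sum_kf_ke^{ik\cdot q}$ for the Fourier series on $\cM$. For $0\le\sigma\le1/2$, set
\[
\cB^\sigma=\{f\in L^2:\|\delta_yf\|_{L^2}=O(|y|^\sigma)\},\qquad
\cB^{1/2}_0=\{f\in L^2:\|\delta_yf\|_{L^2}=o(|y|^{1/2})\text{ as }y\to0\}.
\]
Thus $\cB^0=L^2$, and $\cB^\sigma=B^\sigma_{2,\infty}$ for $\sigma>0$. The two conditions are equivalent to $\sum_{|k|\ge N}|f_k|^2$ being $O(N^{-2\sigma})$ and $o(N^{-1})$ respectively, also for Hilbert-valued $f$. Both classes are preserved by multiplication by Lipschitz functions. One has $H^{1/2}\subset\cB^{1/2}_0$ and $BV\cap L^\infty\subset\cB^{1/2}$.

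\subsection{Properties of the continuous dynamics}\label{sec:dyn}

The generator of \eqref{eq:langevin} is $\cL=A+B+C$, where
\[
A=p\cdot\nabla_q,\qquad B=-F\cdot\nabla_p,\qquad C=\sum_i\gamma_i(\partial_{p_i}^2-p_i\partial_{p_i}).
\]

\begin{proposition}[Poisson equation]\label{prop:poisson}
For $\psi\in\cS$, the equation $-\cL u=\psi-\mu(\psi)$ has a distributional solution with $u,\nabla_pu\in L^2(\mu)$. The gradient $\nabla_pu$ is uniquely determined and belongs to $L^2(\kappa;C^{1/4}(\cM))$.
\end{proposition}

In particular $\nabla_pu$ can be restricted to hypersurfaces of $\cM$.

\subsection{Splitting schemes}\label{sec:schemes}

We consider the six Markov operators
\[
P_h=e^{hZ/2}e^{hY/2}e^{hX}e^{hY/2}e^{hZ/2},\qquad\{X,Y,Z\}=\{A,B,C\}.
\]
With the letter O for the Ornstein--Uhlenbeck step, these are BAOAB, OABAO, OBABO, ABOBA, BOAOB and AOBOA. The function $f_2$ is computed in \citet{LMS} for the first four.

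\begin{proposition}[Invariant measures]\label{prop:inv}
For $h$ small enough, each scheme has an invariant probability measure.
\end{proposition}

We neither claim nor need uniqueness. From now on one scheme is fixed, $\mu_h$ is \emph{any} of its invariant probability measures, and
\[
b_h(\psi)=\mu_h(\psi)-\mu(\psi).
\]

\subsection{Expansion of the bias}\label{sec:exp}

For smooth $V$, let $\mathscr E_V(\psi)=\lim_{h\to0}h^{-2}b_h(\psi)$. By \eqref{eq:LMS} this is $\int\psi f_2\,d\mu$; the existence of the limit for all six schemes is also part of our proof. For nonsmooth $V$, let $V^\eps$ be its convolution with a standard nonnegative mollifier, and define the \emph{classical coefficient} by
\begin{equation}\label{eq:classical}
\mathscr E_V(\psi)=\lim_{\eps\to0}\mathscr E_{V^\eps}(\psi).
\end{equation}
When $F\in BV$, we denote by $J$ its jump set, by $\bn$ a unit normal to $J$ and by $[F]$ the jump. The measure $d\Sigma$ is the $(d-1)$-dimensional Hausdorff measure divided by the volume of $\cM$.

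\begin{theorem}\label{thm:main}
Let $F\in\cB^{1/2}$ and $\psi\in\cS$. Then $b_h(\psi)=O(h^2)$, and the limit \eqref{eq:classical} exists and does not depend on the mollifier. Moreover:
\begin{enumerate}
\item[(i)] If $F\in\cB^{1/2}_0$, then
\begin{equation}\label{eq:exp1}
b_h(\psi)=h^2\mathscr E_V(\psi)+o(h^2).
\end{equation}
\item[(ii)] If $F\in BV$, then, with $u$ as in Proposition~\ref{prop:poisson},
\begin{equation}\label{eq:exp2}
b_h(\psi)=h^2\Big(\mathscr E_V(\psi)+\frac1{24}\mathscr J_V(\psi)\Big)+o(h^2),
\end{equation}
where
\[
\mathscr J_V(\psi)=\int_J|[F]|^2\Big(\int_{\RR^d}|p\cdot\bn|\,(p\cdot\bn)\,(\bn\cdot\nabla_pu)\,\kappa(dp)\Big)\rho\,d\Sigma .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The surface term is the same for the six schemes. It has the following interpretation, which is not used in the proof. A trajectory crosses $J$ at a rate proportional to $|p\cdot\bn|$, at an instant uniformly distributed within a timestep. The momentum then receives a centered error along $\bn$, of variance $h^2|[F]|^2/12$. The term $h^2\mathscr J_V/24$ is the linear response to this additional noise.
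\end{remark}

\subsection{Optimality of the regularity conditions}\label{sec:opt}

The observable $\psi_*(p)=p\cdot\gamma p-\operatorname{Tr}\gamma$ measures the excess kinetic temperature. Define
\[
\Upsilon(N)=N\sum_{|k|\ge N}\big|(\sqrt\rho\,F)_k\big|^2 .
\]

\begin{theorem}\label{thm:converse}
For every Lipschitz potential, the following statements hold.
\begin{enumerate}
\item[(i)] $b_h(\psi_*)=O(h^2)$ if and only if $F\in\cB^{1/2}$.
\item[(ii)] $h^{-2}b_h(\psi_*)$ has a finite limit as $h\to0$ if and only if $\Upsilon(N)$ has a finite limit $\Upsilon_\infty$ as $N\to\infty$. In that case
\[
\lim_{h\to0}h^{-2}b_h(\psi_*)=\mathscr E_V(\psi_*)+\frac{\sqrt{2\pi}}{12}\,\Upsilon_\infty .
\]
In particular, \eqref{eq:exp1} holds for all $\psi\in\cS$ if and only if $F\in\cB^{1/2}_0$.
\item[(iii)] One always has $b_h(\psi)=o(h)$ for $\psi\in\cS$. For $0<\sigma<1/2$, one has $b_h(\psi)=O(h^{1+2\sigma})$ for all $\psi\in\cS$ if and only if $F\in\cB^\sigma$.
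\end{enumerate}
\end{theorem}

We give two examples. Since $-\cL H=\psi_*$, formula \eqref{eq:exp2} becomes
\[
b_h(\psi_*)=h^2\Big(\mathscr E_V(\psi_*)+\frac1{12}\sqrt{\frac2\pi}\int_J|[F]|^2\rho\,d\Sigma\Big)+o(h^2).
\]
A jump of the force thus always adds heat. Next, on $\RR/2\pi\mathbb Z$, take $\sqrt\rho$ proportional to $1+\sum_{j\ge1}2^{-3j/2}\cos(2^jq)$. Since $\sqrt\rho\,F=-2(\sqrt\rho)'$, the function $\Upsilon(N)$ is proportional to $2^{-j}N$ on $(2^{j-1},2^j]$. The bias is then $O(h^2)$, but has no expansion at order $h^2$ with any coefficient.

\section{Proofs of the results}\label{sec:proofs}

Throughout, $F\in\cB^\sigma$ for some $0\le\sigma\le1/2$, which is no restriction when $\sigma=0$. The timestep is small and $\psi\in\cS$ is fixed. Constants in $\lesssim$, and small constants $c>0$, do not depend on $h$, on time, on frequencies or on the choice of $\mu_h$.

The scalar product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|$ and all adjoints refer to $L^2=L^2(dq\,\kappa(dp))$, not to $L^2(\mu)$. Thus $A^*=-A$, $C^*=C$ and $B^*\rho=A\rho=-\rho F\cdot p$. We set $\Pi\phi=\langle\phi,1\rangle$, and $\phi_{>N}$ is the part of $\phi$ with position frequencies $|k|>N$. Regularity in $p$ is measured by
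\[
\|\phi\|_\alpha=\|(1-C)^{\alpha/2}\phi\|,\qquad \|\phi\|_{X_m}=\sum_{l\le m}h^{l/2}\|\nabla_p^l\phi\| .
\]
The first family is a Hilbert interpolation scale, and $\|p\phi\|\lesssim\|\phi\|_1\asymp\|\phi\|+\|\nabla_p\phi\|$.

Functions of $\gamma$ are diagonal matrices. For a diagonal matrix $\theta$ we write $e^{\theta A}\phi=\phi(q+\theta p,p)$ and $K_\theta\phi=\phi(q,p-\theta F(q))$. Finally, a quantity depending on $V$ is called \emph{stable} if its value at $V^\eps$ converges to its value at $V$.

\subsection{Estimates for the force-free evolutions}

Let $O_t=e^{tC}$ and $\cL_0=A+C$. Let $S$ be one of
\[
S^{\rm I}=e^{hA/2}O_he^{hA/2},\qquad S^{\rm II}=O_{h/2}e^{hA}O_{h/2}.
\]
Put $s(t)=\gamma^{-1}(1-e^{-\gamma t})$ and $z=\gamma h/2$. Set $\lambda=z\coth z$ in case I, $\lambda=z/\sinh z$ in case II, and $\nu=\gamma^{-1}(z\coth z-\lambda^2)$. These are smooth functions of $h^2$, with $\lambda=1+O(h^2)$ and $\nu=O(h^2)$.

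Run $n$ steps of $S$ from $p_0\sim\kappa$, and let $t=nh$. The displacement $D\in\RR^d$ and the momenta $p_0,p_t$ are jointly Gaussian. Summing geometric series gives
\begin{equation}\label{eq:cov}
\begin{gathered}
\operatorname{Cov}(p_0,p_t)=e^{-\gamma t},\qquad \operatorname{Cov}(D,p_0)=\operatorname{Cov}(D,p_t)=\lambda s,\\
\operatorname{Var}D=2\lambda^2\gamma^{-1}(t-s)+2\nu t .
\end{gathered}
\end{equation}
Conditioning $D$ on $(p_0,p_t)$, we obtain
\begin{equation}\label{eq:factor}
\begin{gathered}
S^n=\mathsf H_\Gamma\,e^{\tau A}O_te^{\tau A},\qquad \tau=\lambda\gamma^{-1}\tanh\frac{\gamma t}2,\\
\Gamma=4\lambda^2\gamma^{-2}\Big(\frac{\gamma t}2-\tanh\frac{\gamma t}2\Big)+2\nu t,
\end{gathered}
\end{equation}
where $\mathsf H_\Gamma$ is convolution in $q$ with the centered Gaussian of covariance $\Gamma$. In addition,
\begin{equation}\label{eq:commute}
\nabla_pS^n=S^n(e^{-\gamma t}\nabla_p+\lambda s\nabla_q).
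\end{equation}
The same formulas hold for $e^{t\cL_0}$, with $\lambda=1$ and $\nu=0$.

Introduce the weight $\omega=\exp(h\|F\|_\infty|p|)$. A change of variables gives $\|K_\theta\phi\|\le\|\omega\phi\|$ for $|\theta|\le2h$.

\begin{lemma}\label{lem:free}
Let $\mathsf S_t$ be either $e^{t\cL_0}$, or $S^n$ with $t=nh$ and $n\ge2$. Then $\|\mathsf S_t-\Pi\|\lesssim e^{-ct}$, and for $l+m\ge1$,
\begin{equation}\label{eq:smooth}
\|\nabla_q^l\nabla_p^m\mathsf S_t\|\lesssim t^{-(3l+m)/2}e^{-ct}
\end{equation}
in operator norm on $L^2$ and on $L^2(\kappa;L^\infty(\cM))$. On $L^2$ and for $t\ge h$, a factor $\omega$ may be inserted on the left. For a single step and $m\ge0$,
\begin{equation}\label{eq:onestep}
\|\omega\nabla_p^mS\phi\|\lesssim h^{-m/2}\|\phi\|_{X_m}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Gamma\gtrsim\min(t^3,t)$. This is clear for $e^{t\cL_0}$, and in case II even for $n=1$, since there $\nu\ge0$. In case I it follows for $n\ge2$ from $\Gamma=4\lambda^2\gamma^{-2}(n\tanh z-\tanh nz)$. Each $q$-derivative of $\mathsf H_\Gamma$ therefore costs $t^{-3/2}e^{-ct}$. Mehler's formula gives $|\nabla_p^mO_t\phi|\lesssim t^{-m/2}e^{-ct}(O_t\phi^2)^{1/2}$ for $m\ge1$. The operator $e^{\tau A}$ is an isometry of both spaces, and $\nabla_pe^{\tau A}=e^{\tau A}(\nabla_p+\tau\nabla_q)$ with $|\tau|\lesssim t$. This proves \eqref{eq:smooth}. The decay of $\mathsf S_t-\Pi$ comes from $\mathsf H_\Gamma$ on the modes $k\neq0$ and from $O_t$ on the mode $k=0$.

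By hypercontractivity \citep{Nelson}, $O_{h/2}$ is a contraction from $L^2(\kappa)$ to $L^{2+ch}(\kappa)$. H\"older's inequality then gives $\|\omega O_{h/2}\|\lesssim1$. The weighted bound follows, because $\omega$ commutes with $\mathsf H_\Gamma e^{\tau A}$ and $\nabla_pO_t=e^{-\gamma h/2}O_{h/2}\nabla_pO_{t-h/2}$. This also proves \eqref{eq:onestep} in case II.

In case I, $\Gamma$ vanishes for $n=1$. For a multi-index $r$ put $S_r=e^{hA/2}\partial_p^rO_he^{hA/2}$, so that $\|\omega S_r\|\lesssim h^{-|r|/2}$. The relation $\frac h2\partial_{q_i}e^{hA/2}=[\partial_{p_i},e^{hA/2}]$ gives
\[
\partial_{p_i}S_r=(1+e^{\gamma_ih})S_{r+e_i}-S_r\partial_{p_i},
\]
and \eqref{eq:onestep} follows by induction.
\end{proof}

The bounds \eqref{eq:smooth} also hold for $e^{t\cL_0^*}$, by momentum reversal.

\subsection{Proof of Proposition~\ref{prop:poisson}}

Let $G=\int_0^\infty(e^{t\cL_0}-\Pi)\,dt$, so that $-\cL_0G=\Id-\Pi$. We prove the following more precise statement.

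\begin{lemma}\label{lem:g}
The operator $\Id-BG$ is invertible on $L^2$. Let $g=(\Id-BG)^{-1}\psi$. Then $u=Gg$ has the properties stated in Proposition~\ref{prop:poisson}, $g=\psi+Bu$, and
\begin{equation}\label{eq:greg}
\|g\|_{3/4}\lesssim1,\qquad\|g_{>N}\|_{3/4}\lesssim N^{-\sigma}.
\end{equation}
If $\sigma=1/2$, then also $\nabla_pu\in L^2(\kappa;H^{2/3}(\cM))$. These bounds hold uniformly for $V^\eps$ with $\eps$ small, and the corresponding functions $g^\eps$ converge to $g$ in $L^2$.
\end{lemma}

\begin{proof}
\emph{Uniqueness.} Suppose that $v,\nabla_pv\in L^2$ and that $\cL v$ is a constant $c_0$. Mollification in $q$ gives $\cL_0v_\eps+(Bv)_\eps=c_0$. Pairing with $\rho$ and letting $\eps\to0$ shows that $c_0=0$, since $B^*\rho=A\rho$. Pairing with $\rho v_\eps$ then gives
\[
\mu\big(|\gamma^{1/2}\nabla_pv_\eps|^2\big)=\langle(Bv)_\eps,\rho v_\eps\rangle-\tfrac12\langle v_\eps^2,A\rho\rangle\longrightarrow\tfrac12\langle v^2,B^*\rho-A\rho\rangle=0 .
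\]
Hence $\nabla_pv=0$.

\emph{Existence.} By \eqref{eq:smooth}, the operators $\nabla_pe^{t\cL_0}$ are compact and their norms are integrable in $t$. So $\nabla_pG$ is compact. If $\phi=BG\phi$, then $\cL G\phi$ is constant, whence $\nabla_pG\phi=0$ and $\phi=0$. The Fredholm alternative gives the invertibility. Moreover $-\cL u=\psi-\Pi g$, and $\Pi g=\mu(\psi)$ because $G^*B^*\rho=-G^*\cL_0^*\rho=\rho-1$.

\emph{Regularity.} Split the integral defining $G$ at a small time, $G=G_<+G_>$, so that $BG_<$ has norm at most $1/2$ on $L^2$ and on $L^2(\kappa;L^\infty)$. By \eqref{eq:smooth} and Sobolev embedding in $q$, $BG_>$ maps the first space into the second. Hence
\[
g=(\Id-BG_<)^{-1}(\psi+BG_>g)\in L^2(\kappa;L^\infty).
\]
By interpolation in \eqref{eq:smooth}, $\nabla_pe^{t\cL_0}$ gains a quarter of a derivative in $q$ at the integrable cost $t^{-7/8}e^{-ct}$. Thus $\nabla_pu\in L^2(\kappa;C^{1/4})$. Next,
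\[
(\Id-BG)\delta_yg=\delta_y\psi-\delta_yF\cdot\nabla_pu(\cdot+y,\cdot),
\]
so $\|\delta_yg\|\lesssim|y|^\sigma$. Using both norms in \eqref{eq:smooth}, we get for $\alpha=0,1$, and hence for $\alpha=3/4$,
\[
\|Be^{t\cL_0}g\|_\alpha+|y|^{-\sigma}\|\delta_y(Be^{t\cL_0}g)\|_\alpha\lesssim t^{-(1+\alpha)/2}e^{-ct}.
\]
Since $g=\psi+\int_0^\infty Be^{t\cL_0}g\,dt$, this proves \eqref{eq:greg}. If $\sigma=1/2$, then $g\in L^2(\kappa;H^{5/12})$, and the gain of a quarter of a derivative gives $\nabla_pu\in L^2(\kappa;H^{2/3})$.

\emph{Mollification.} Mollifying increases neither $\|F\|_\infty$ nor $\|\delta_yF\|$. Multiplication by $\nabla V^\eps-F$ tends to zero strongly and $\nabla_pG$ is compact, so $B^\eps G\to BG$ in norm. The last assertions follow.
\end{proof}

Since $\nabla\rho=-\rho F\in\cB^\sigma$, \eqref{eq:greg} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:pair}
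\sum_{|k|>N}|k|\,|\rho_k|\,\|g_k\|_{3/4}\lesssim N^{-2\sigma}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:inv}}

We first bring the six schemes to a common form, in the manner of the TU lemma of \citet{LMS}. Using $K_\theta O_t=O_tK_{\theta e^{-\gamma t}}$, each scheme factors into Markov operators as $P_h=TU$ with $UT=KS$. Here $K=K_{h'}$, and $S$, $h'$, $U$ are as follows:
\[
\begin{array}{l|ccl}
 & S & h' & U\\ \hline
\text{BAOAB} & S^{\rm I} & h & K_{h/2}\\
\text{OABAO} & S^{\rm I} & h & Ke^{hA/2}O_{h/2}\\
\text{OBABO} & S^{\rm II} & h\cosh z & K_{he^{-z}/2}\\
\text{ABOBA} & S^{\rm II} & h\cosh z & KO_{h/2}e^{hA/2}\\
\text{BOAOB} & S^{\rm II} & h & K_{h/2}\\
\text{AOBOA} & S^{\rm II} & h & KO_{h/2}e^{hA/2}
\end{array}
\]
The invariant measures of $P_h$ are therefore exactly the measures $\mu_h(\psi)=\pi_h(U\psi)$ with $\pi_h$ invariant for $KS$.

After one step of $S$, the new position, lifted to $\RR^d$, is Gaussian with covariance of order $h^3$. Given this position, the new momentum is a possibly degenerate Gaussian with fixed covariance. The density of the position and the conditional mean of the momentum depend continuously on the starting point. Integrating over the position last, we see that $SK$ is a Feller operator, although $F$ need not be continuous.

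After $n$ steps of $SK$ or $KS$, the momentum is the sum of $e^{-\gamma nh}p_0$, of a centered Gaussian with covariance at most $\Id$, and of a term bounded uniformly in $n$ and $h$. The Krylov--Bogoliubov argument gives an invariant measure for $SK$, hence for $KS$. This proves the proposition. \qed

\medskip
We also need a rough a priori bound. Letting $n\to\infty$ in the same decomposition gives $\pi_h(e^{|p|^2/3})\lesssim1$ for every invariant $\pi_h$. For $\phi\in X_d$, take the version which is continuous in $p$. Sobolev embedding gives
\[
|\phi(q,p)|\lesssim e^{|p|^2/4}\mathsf n(q),\qquad\mathsf n(q)=\sum_{m\le d}\|\nabla_p^m\phi(q,\cdot)\|_{L^2(\kappa)} .
\]
We have $Se^{|p|^2/2}=e^{h\operatorname{Tr}\gamma}e^{|p|^2/2}$ and $S\mathsf n^2\lesssim h^{-3d/2}\|\mathsf n\|^2$. The Cauchy--Schwarz inequality for $S$ therefore yields
\begin{equation}\label{eq:apriori}
\pi_h(|\phi|)=\pi_h(KS|\phi|)\lesssim h^{-2d}\|\phi\|_{X_d}.
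\end{equation}
Since $KS$ is bounded on $X_d$ by \eqref{eq:onestep}, the identity $\pi_h(\phi-KS\phi)=0$ extends from $C_c^\infty$ to $X_d$.

\subsection{The discrete Poisson equation}

The discrete analogue of $BG$ is $T_1+T_2$, where
\[
T_1=(K-\Id)S,\qquad T_2=(K-\Id)\sum_{n\ge2}(S^n-\Pi).
\]
We separate $T_1$ because $S^{\rm I}$ is not smoothing.

\begin{lemma}\label{lem:T}
For every $m\ge0$,
\begin{gather}
\|T_1\phi\|_{X_m}\lesssim h^{1/2}\|\phi\|_{X_{m+1}},\qquad\|T_1\phi\|\lesssim h\|\phi\|_1+h^{1/2}\|\phi_{>1/h}\|,\label{eq:T1}\\
\|T_2\phi\|_{X_m}\lesssim\|\phi\|,\qquad\|T_2\phi\|_1\lesssim|\log h|\,\|\phi\|,\label{eq:T2}\\
\|T_2-BG\|\lesssim h^{1/4},\qquad\|(T_2-BG)g\|\lesssim h^{\sigma+1/5}.\label{eq:T3}
\end{gather}
\end{lemma}

\begin{proof}
The operator $K$ commutes with $\nabla_p$, and $\|(K-\Id)\phi\|\lesssim h\|\omega\nabla_p\phi\|$. So \eqref{eq:onestep} gives the first bound in \eqref{eq:T1}. For the second, apply the first to $\phi_{>1/h}$ and use \eqref{eq:commute} on the other frequencies. The bounds \eqref{eq:T2} follow from
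\[
\|\nabla_p^mT_2\|\lesssim h\sum_{n\ge2}(nh)^{-(m+1)/2}e^{-cnh}.
\]

For \eqref{eq:T3}, write $T_2-BG=D_1+D_2+D_3$ with
\begin{gather*}
D_1=(K-\Id-hB)\sum_{n\ge2}(S^n-\Pi),\qquad D_2=h\sum_{n\ge2}B(S^n-e^{nh\cL_0}),\\
D_3=h\sum_{n\ge2}Be^{nh\cL_0}-\int_0^\infty Be^{t\cL_0}dt .
\end{gather*}
Taylor's formula in $p$ and \eqref{eq:smooth} give $\|D_1\|\lesssim h|\log h|$.

The parameters $(\tau,\Gamma)$ of $S^n$ and $e^{t\cL_0}$ differ by $O(h^2t)$. Join them by a segment and differentiate \eqref{eq:factor}. A derivative in $\Gamma_i$ inserts $\frac12\partial_{q_i}^2$. A derivative in $\tau_i$ inserts $p_i\partial_{q_i}$ next to $O_t$, and the factor $p_i$ costs $1+t^{-1/2}$. As in Lemma~\ref{lem:free}, we get
\[
\|\nabla_p(S^n-e^{t\cL_0})\phi\|\lesssim h^2e^{-ct}\min\big(t^{-5/2}\|\phi\|,\ t^{-1}\|\nabla_q\phi\|\big).
\]
Hence $\|D_2\phi\|\lesssim\min(h^{1/2}\|\phi\|,\,h^2|\log h|\,\|\nabla_q\phi\|)$.

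The operator $D_3$ is the error of a Riemann sum. Split $e^{t\cL_0}$ into two halves, and apply \eqref{eq:smooth} to the first half and to the adjoint of the second. This gives
\[
\|\nabla_pe^{t\cL_0}\cL_0\|\lesssim t^{-5/2}e^{-ct},\qquad\|\nabla_pe^{t\cL_0}C\phi\|\lesssim t^{-1}e^{-ct}\|\phi\|_1 .
\]
Treating the times below and above $h^{1/2}$ separately, we find
\[
\|D_3\|\lesssim\int_0^{\sqrt h}t^{-1/2}dt+h\int_{\sqrt h}^\infty t^{-5/2}dt\lesssim h^{1/4}.
\]
This proves the first bound in \eqref{eq:T3}.

Now let $\phi$ have frequencies $|k|\le N$, with $1\le N\le1/h$. For $t\le2h$, \eqref{eq:commute} gives $\|\nabla_pe^{t\cL_0}\phi\|\lesssim\|\phi\|_1$. Moreover
\[
\|\nabla_pe^{t\cL_0}A\phi\|\lesssim\min(Nt^{-1/2},t^{-2})\,e^{-ct}\|p\phi\|\lesssim N^{3/4}t^{-7/8}e^{-ct}\|\phi\|_1 .
\]
Altogether $\|(T_2-BG)\phi\|\lesssim h|\log h|N^{3/4}\|\phi\|_1$. Interpolation with the operator bound yields
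\[
\|(T_2-BG)\phi\|\lesssim h^{1/4}|\log h|\,(hN)^{9/16}\|\phi\|_{3/4}.
\]
Apply this to the dyadic pieces of $g$ with $|k|\le1/h$, and the operator bound to $g_{>1/h}$. Since $9/16>\sigma$, \eqref{eq:greg} gives a total of $O(h^{\sigma+1/4}|\log h|)$.
\end{proof}

Denote by $\sum'$ a sum over $n\ge0$ in which the term $n=0$ has weight $1/2$, and set
\[
w_h=1-\rho+h\psum_{n}(S^*)^nA\rho .
\]

\begin{lemma}\label{lem:dual}
There are functions $g_h$ with $\|g_h-g\|\lesssim h^{\sigma+1/5}$ and a stable number $\mathscr R_0$ such that
\[
b_h(\psi)=\langle g_h,w_h\rangle+h^2\mathscr R_0+o(h^2).
\]
\end{lemma}

\begin{proof}
Let $\Psi=U\psi$. All its $p$-derivatives are bounded in $L^2$, and $\|\Psi-\psi\|\lesssim h$. By \eqref{eq:T3}, $R=(\Id-T_2)^{-1}$ is uniformly bounded on $L^2$. Since $R=\Id+T_2R$, it is also uniformly bounded on each $X_m$. With $I=4d+5$, put
\[
g_h=\sum_{i=0}^{I}(RT_1)^iR\Psi,\qquad e_h=T_1(RT_1)^IR\Psi .
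\]
Then $(\Id-T_1-T_2)g_h=\Psi-e_h$, and $\|e_h\|_{X_d}\lesssim h^{2d+3}$ by \eqref{eq:T1}.

The identity $R\Psi-g=R[\Psi-\psi+(T_2-BG)g]$ gives $\|R\Psi-g\|\lesssim h^{\sigma+1/5}$, and so $\|(R\Psi)_{>1/h}\|\lesssim h^\sigma$. Also $\|R\Psi\|_1\lesssim|\log h|$ by \eqref{eq:T2}. By \eqref{eq:T1}, the term $i=1$ of $g_h$ is $O(h|\log h|+h^{\sigma+1/2})$, and the later terms are $O(h)$. This proves the bound on $g_h-g$.

The function $\phi=\sum_{n\ge0}(S^n-\Pi)g_h$ belongs to $X_d$ and satisfies $\phi-KS\phi=\Psi-e_h-\Pi g_h$. By invariance and \eqref{eq:apriori},
\[
\mu_h(\psi)=\pi_h(\Psi)=\langle g_h,1\rangle+O(h^3).
\]
Let $\rho_\pm=\rho\exp(\mp\frac12h'F\cdot p-\frac18|h'F|^2)$. For any $v$, one has $\langle v,\rho_\pm\rangle=\mu(K_{\pm h'/2}v)$, and so $\langle Kv,\rho_-\rangle=\langle v,\rho_+\rangle$. Pairing the equation for $g_h$ with $\rho_-$ and subtracting, we get
\begin{equation}\label{eq:exact}
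\mu_h(\psi)=\mu(K_{-h'/2}U\psi)+\Big\langle g_h,\ 1-\rho_-+\sum_{n\ge1}(S^*)^n(\rho_+-\rho_-)\Big\rangle+O(h^3).
\end{equation}

In $K_{-h'/2}U\psi$ all the operators $K_\theta$ stand on the left. Its Taylor expansion in $h$ therefore contains no derivative of $F$. By the table, the first-order term is $0$ or $\frac h2\cL\psi$, and has zero average. Thus $\mu(K_{-h'/2}U\psi)=\mu(\psi)+h^2r_1+O(h^3)$, where $r_1$ is the $\mu$-average of a polynomial in $F$ with coefficients in $\cS$.

Similarly, in $L^2$,
\[
\rho_-=\rho-\tfrac h2A\rho+h^2\varrho_2+O(h^3),\qquad\rho_+-\rho_-=hA\rho+h^3\varrho_3+O(h^4).
\]
Here $\varrho_2/\rho$ and $\varrho_3/\rho$ are polynomials in $(F,p)$, and every term of the second expansion is annihilated by $\Pi$. By \eqref{eq:factor} and dominated convergence, $h\sum_{n\ge1}(S^n-\Pi)\to G$ strongly. Inserting these facts in \eqref{eq:exact} proves the formula, with
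\[
\mathscr R_0=r_1-\langle g,\varrho_2\rangle+\langle Gg,\varrho_3\rangle .
\]
This number is stable by Lemma~\ref{lem:g}.
\end{proof}

\subsection{Reduction to a quadrature error}

The error of the trapezoidal rule on $[0,\infty)$ is $\Err_hf=h\sum'f(nh)-\int_0^\infty f$. With $\{\cdot\}$ the fractional part,
\begin{equation}\label{eq:trap}
\Err_hf=h\int_0^\infty\Big(\Big\{\frac th\Big\}-\frac12\Big)f'(t)\,dt=\frac{h^2}2\int_0^\infty\Big\{\frac th\Big\}\Big(1-\Big\{\frac th\Big\}\Big)f''(t)\,dt,
\end{equation}
for $f\in W^{1,1}$ and $f\in W^{2,1}$ respectively. In the second case $h^{-2}\Err_hf\to-f'(0)/12$. Define
\[
\Xi(t)=\langle e^{tA}g,A\rho\rangle\quad(t\in\RR),\qquad\cQ_h=\Err_h\Xi .
\]

\begin{proposition}\label{prop:reduction}
The function $\Xi$ belongs to $W^{1,1}(0,\infty)$, and
\begin{equation}\label{eq:red1}
b_h(\psi)=\cQ_h+O\big(h^2+h^{1+2\sigma+1/30}\big).
\end{equation}
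If $\sigma=1/2$, there is a stable number $\mathscr R$ such that
\begin{equation}\label{eq:red2}
b_h(\psi)=\cQ_h+h^2\mathscr R+o(h^2).
\end{equation}
\end{proposition}

We work mode by mode. For $\phi\in L^2(\kappa)$, let
\[
\Phi(\eta)=\int\phi(p)e^{i\eta\cdot p}\kappa(dp),\qquad\Phi^*(r)=\max_{m\le4}\ \sup_{||\eta|-r|\le1}|\nabla^m\Phi(\eta)| .
\]
Plancherel's formula gives $\int(1+|\eta|)^{2\alpha}|\nabla^m\Phi|^2d\eta\lesssim\|\phi\|_\alpha^2$ for every $m$ and for $\alpha=0,1$, hence also for $\alpha=3/4$. By Sobolev embedding on unit balls, $\int_0^\infty(1+r)^{2\alpha}\Phi^*(r)^2dr$ obeys the same bound. Consequently
\begin{equation}\label{eq:avg}
\|\Phi^*\|_{L^\infty}+\|\Phi^*\|_{L^2(0,\infty)}\lesssim\|\phi\|,\qquad\int_r^\infty\Phi^*\lesssim(1+r)^{-1/4}\|\phi\|_{3/4}.
\end{equation}

By \eqref{eq:cov}, given $p_t=p$, the displacement $D$ has mean $\lambda sp$ and covariance
\[
\zeta_h(t)=\lambda^2\zeta_0(t)+2\nu t,\qquad\zeta_0(t)=2\gamma\int_0^ts^2 .
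\]
Its conditional covariance with $p_0$ is $\lambda\gamma s^2$. Since $\zeta_h=\Gamma+\tau^2(1-e^{-2\gamma t})$, we have $\zeta_h\asymp\min(t^3,t)$ for all $t=nh$. Gaussian integration shows that $\mathbb E[-ik\cdot p_0\,e^{ik\cdot D}\phi(p_t)]$ equals
\[
E_h(t)=e^{-k\cdot\zeta_hk/2}\Big[-(e^{-\gamma t}k)\cdot\nabla\Phi(\lambda sk)+(k\cdot\lambda\gamma s^2k)\,\Phi(\lambda sk)\Big].
\]
For $k\ne0$, define the linear forms
\[
W_{h,k}(\phi)=h\psum_nE_h(nh)-\Phi(0),\qquad W^0_{h,k}(\phi)=\Err_h\big[-\partial_t\Phi(tk)\big].
\]
By \eqref{eq:trap} and \eqref{eq:avg},
\begin{equation}\label{eq:W0}
|W^0_{h,k}(\phi)|\lesssim h|k|\min(1,h|k|)\,\|\phi\|_{3/4}.
\end{equation}
Let $\Phi_k$ be associated with $\phi=g_k$. Parseval's formula in $q$ gives
\begin{equation}\label{eq:parseval}
\begin{gathered}
\langle v,w_h\rangle=\sum_{k\ne0}\overline{\rho_k}\,W_{h,k}(v_k),\\
\Xi(t)=-\sum_{k\ne0}\overline{\rho_k}\,\partial_t\Phi_k(tk),\qquad\cQ_h=\sum_{k\ne0}\overline{\rho_k}\,W^0_{h,k}(g_k).
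\end{gathered}
\end{equation}
The series for $\Xi$ converges in $W^{1,1}(0,\infty)$, by \eqref{eq:pair} and \eqref{eq:avg}.

\begin{lemma}\label{lem:modes}
With $x=h|k|$,
\begin{align}
|W_{h,k}(\phi)|&\lesssim h^{-1/6}\,x\min(1,x)\,\|\phi\|,\label{eq:W1}\\
|W_{h,k}(\phi)-W^0_{h,k}(\phi)|&\lesssim|k|^{-1/24}\,x\min(1,x)\,\|\phi\|_{3/4}.\label{eq:W2}
\end{align}
For fixed $k$ and $\|\phi\|_{3/4}<\infty$, the quantity $h^{-2}(W_{h,k}-W^0_{h,k})(\phi)$ has a limit $\ell_k(\phi)$ as $h\to0$.
\end{lemma}

\begin{proof}
Note that $|k|\gtrsim1$. For $t\ge1$, every term containing the Gaussian factor is $O(e^{-c|k|^2t}\|\phi\|)$, and is negligible in the estimates below. On $[0,1]$, the function $|\lambda s(t)k|$ increases at a rate comparable to $|k|$. Put $t_k=\min(1,|k|^{-5/6})$.

\emph{Case $x\ge1$.} The radii $|\lambda s(nh)k|$ with $nh\le1$ have gaps bounded below, and so do the radii $nh|k|$. Sums of values of $\Phi$ and $\nabla\Phi$ at these radii, or of their squares, are therefore bounded by the corresponding integrals of $\Phi^*$. For $t=nh\le1$,
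\[
|E_h(t)|\lesssim|k|\,e^{-c|k|^2t^3}\,(|\Phi|+|\nabla\Phi|)(\lambda sk).
\]
The Cauchy--Schwarz inequality in $n$ gives
\[
|W_{h,k}(\phi)|\lesssim x\,(1+h^{-1}|k|^{-2/3})^{1/2}\|\phi\|,
\]
which implies \eqref{eq:W1} because $|k|\ge1/h$.

For \eqref{eq:W2}, the difference equals $h\sum_{n\ge1}[E_h(nh)+k\cdot\nabla\Phi(nhk)]$. At most $|k|^{1/6}$ terms have $t=nh\le t_k$. Each of them is bounded by a multiple of
\[
|k|\,(t+|k|t^2+|k|^2t^3)\,\|\phi\|\lesssim|k|^{1/2}\|\phi\|,
\]
so they contribute $O(x|k|^{-1/3}\|\phi\|)$. The other terms involve radii $\gtrsim|k|^{1/6}$. By \eqref{eq:avg} they contribute $O(x|k|^{-1/24}\|\phi\|_{3/4})$.

\emph{Case $x\le1$.} Let $E_0$ be defined with $\lambda=1$ and $\nu=0$. Since $|\lambda-1|\lesssim h^2$ and $|\zeta_h-\zeta_0|\lesssim h^2t$, the mean value theorem gives, at $t=nh$,
\begin{equation}\label{eq:EhE0}
|E_h(t)-E_0(t)|\lesssim h^2|k|(1+|k|^2t)\,e^{-c|k|^2\min(t^3,t)}\|\phi\| .
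\end{equation}
Replacing $E_h$ by $E_0$ in $W_{h,k}$ thus costs $O(h^2|k|^{5/3}\|\phi\|)=O(x^2|k|^{-1/3}\|\phi\|)$. Now $E_0=-Y'$, where $Y(t)=e^{-k\cdot\zeta_0k/2}\Phi(sk)$. So $h\sum'E_0(nh)-\Phi(0)=-\Err_hY'$. By \eqref{eq:trap} and $|k|\le1/h$, it remains to prove that
\begin{equation}\label{eq:Y}
\|Y'''\|_{L^1}\lesssim|k|^{2+1/6}\|\phi\|,\qquad\|Y'''-\partial_t^3\Phi(tk)\|_{L^1}\lesssim|k|^{2-1/24}\|\phi\|_{3/4}.
\end{equation}

For $t\le1$ and $m\le3$, the $m$th derivative of the Gaussian factor is $O(|k|^{2m/3}e^{-c|k|^2t^3})$. Hence
\[
|Y'''|\lesssim|k|^3e^{-c|k|^2t^3}\Phi^*(|sk|),
\]
and the Cauchy--Schwarz inequality gives the first bound in \eqref{eq:Y}. For the second, the times $t\ge t_k$ are handled by \eqref{eq:avg} for each of the two functions separately. For $t\le t_k$, the terms in which a derivative falls on the Gaussian factor or on $s'$ are $O(|k|^{8/3}\|\phi\|)$. The remaining term differs from $\partial_t^3\Phi(tk)$ by $O(|k|^3(t+|k|t^2+|k|^2t^3)\|\phi\|)=O(|k|^{5/2}\|\phi\|)$. The integral over $[0,t_k]$ is therefore $O(|k|^{2-1/6}\|\phi\|)$.

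\emph{Limit for fixed $k$.} Since $\lambda$ and $\nu$ are smooth in $h^2$, the function $h^{-2}(E_h-E_0)$ converges locally uniformly in $t$. By \eqref{eq:EhE0}, its Riemann sum converges. The remaining part is $-h^{-2}\Err_h[Y'-\partial_t\Phi(tk)]$, which converges by \eqref{eq:trap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
By \eqref{eq:W1} and $\nabla\rho\in\cB^\sigma$,
\[
\|w_h\|^2\lesssim h^{5/3}\sum_k\min(1,h|k|)^2|k|^2|\rho_k|^2\lesssim h^{5/3+2\sigma}.
\]
So $g_h$ may be replaced by $g$ in Lemma~\ref{lem:dual}, at a cost $O(h^{\sigma+1/5}h^{\sigma+5/6})=O(h^{1+2\sigma+1/30})$. By \eqref{eq:W2} and \eqref{eq:pair},
\[
|\langle g,w_h\rangle-\cQ_h|\lesssim h\sum_{j\ge0}\min(1,2^jh)\,2^{-(2\sigma+1/24)j}\lesssim h^2+h^{1+2\sigma+1/30}.
\]
This is \eqref{eq:red1}.

If $\sigma=1/2$, the frequencies $|k|>N$ contribute $O(N^{-1/24})$ to $h^{-2}(\langle g,w_h\rangle-\cQ_h)$, uniformly in $h$ and under mollification. Hence \eqref{eq:red2} holds with
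\[
\mathscr R=\mathscr R_0+\sum_{k\ne0}\overline{\rho_k}\,\ell_k(g_k).
\]
Each $\ell_k$ is continuous for $\|\cdot\|_{3/4}$, and $g_k^\eps\to g_k$ weakly for this norm by Lemma~\ref{lem:g}. So $\mathscr R$ is stable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\sigma=1/2$. Let $(\Delta_j)_{j\ge0}$ be a smooth, even Littlewood--Paley decomposition in $q$, and let $\Xi_j(t)=\langle e^{tA}g,A\Delta_j\rho\rangle$. By \eqref{eq:pair}, \eqref{eq:avg} and \eqref{eq:parseval},
\begin{equation}\label{eq:blocks}
\|\Xi_j\|_{L^\infty(\RR)}\lesssim2^{-j},\qquad\int_t^\infty|\Xi_j^{(m)}|\lesssim2^{(m-2)j}(1+2^jt)^{-1/4}\qquad(m\le3,\ t\ge0).
\end{equation}
These bounds alone give $\cQ_h=O(h^2|\log h|)$. To remove the logarithm and find the coefficient, we study $\Xi$ near $t=0$.

\paragraph{The odd part of $\Xi$.}
We claim that, for each $L\ge1$,
\begin{equation}\label{eq:odd}
|\Xi_j'(t)+\Xi_j'(-t)|\le C_L2^{-j/6}\qquad\text{if }2^j|t|\le L,
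\end{equation}
uniformly under mollification. We may assume $j\ge1$. The left-hand side is $|\langle g,\Lambda A^2\rho\rangle|$, with $\Lambda=(e^{tA}+e^{-tA})\Delta_j$. Write $g=\psi+\rho^{-1}\nabla_pu\cdot\nabla\rho$. The smooth function $\psi$ contributes $O(2^{-j})$. For fixed $p$, the rest is a combination, with coefficients $p_lp_m$, of the integrals
\[
I_{ilm}=\int_\cM\xi\,\partial_i\rho\ \Lambda\partial_l\partial_m\rho\,dq,
\]
where $\xi$ is a component of $\rho^{-1}\nabla_pu(\cdot,p)$.

We can write $\partial_l\Lambda f=\int_{\RR^d}\mathsf k(y)f(\cdot+y)\,dy$, where the kernel $\mathsf k$ is odd and
\[
\int|y|^{5/4}|\mathsf k(y)|\,dy\le C_L(1+|p|^2)2^{-j/4}.
\]
Let $f_1=\partial_i\rho$ and $f_2=\partial_m\rho$. Integrate the identity
\[
f_1(q)f_2(q+y)+f_2(q)f_1(q+y)=(f_1f_2)(q)+(f_1f_2)(q+y)-\delta_yf_1\,\delta_yf_2
\]
against $\xi(q)\mathsf k(y)$, and antisymmetrize the last term in $y$. This gives
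\[
I_{ilm}+I_{mli}=\int\xi\,\partial_l\Lambda(f_1f_2)\,dq+\frac12\int\mathsf k(y)\int\delta_y\xi\,\delta_yf_1\,\delta_yf_2\,dq\,dy .
\]
The functions $f_1$, $f_2$ and $f_1f_2$ lie in $\cB^{1/2}$. The multiplier of $\partial_l\Lambda$ is $O(2^j)$ and is supported where $|k|\asymp2^j$. So the first term is $O(2^{-j/6}\|\xi\|_{H^{2/3}})$. The second is at most $C_L(1+|p|^2)2^{-j/4}\|\xi\|_{C^{1/4}}$. Since $I$ is symmetric in its last two indices,
\[
2I_{ilm}=(I_{ilm}+I_{mli})-(I_{mil}+I_{lim})+(I_{lmi}+I_{iml}).
\]
Integrating in $p$ and using Lemma~\ref{lem:g} proves \eqref{eq:odd}.

It follows that the series $a=\sum_j\Xi_j'(0)$ converges and is stable. Consider now $(\Xi(t)-\Xi(-t))/2t$. The blocks with $2^jt>L$ contribute $O(1/L)$ by \eqref{eq:blocks}. The sum of the others tends to $a$, by \eqref{eq:odd} and dominated convergence. Hence $\Xi(t)-\Xi(-t)=2at+o(t)$.

\paragraph{The even part of $\Xi$.}
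For $t>0$,
\[
\Xi(t)+\Xi(-t)-2\Xi(0)=-\langle\delta_{tp}g,\delta_{tp}A\rho\rangle .
\]
For fixed $p$ we have, in $L^2(dq)$,
\begin{gather*}
\delta_{tp}g=-\delta_{tp}F\cdot\nabla_pu+O(t^{2/3}),\qquad\delta_{tp}A\rho=-\rho\,p\cdot\delta_{tp}F+O(t),\\
\delta_{tp}F=O(t^{1/2}).
\end{gather*}
The constants are polynomial in $|p|$, multiplied in the first formula by $1+\|\nabla_pu(\cdot,p)\|_{H^{2/3}}$. Combining the even and odd parts, we obtain
\begin{equation}\label{eq:short}
\begin{gathered}
\Xi(t)=\Xi(0)+at-\tfrac12\Theta(t)+o(t)\qquad(t\downarrow0),\\
\Theta(t)=\int(\delta_{tp}F\cdot\nabla_pu)(\delta_{tp}F\cdot p)\,d\mu .
\end{gathered}
\end{equation}
The integral over $q$ in $\Theta(t)/t$ is bounded by a multiple of $|p|^2\sup_q|\nabla_pu|$, which is $\kappa$-integrable. So $\Theta(t)=O(t)$, and $\Theta(t)=o(t)$ if $F\in\cB^{1/2}_0$.

If $F\in BV$, then for every continuous function $\varphi$ and every $p$,
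\begin{equation}\label{eq:BV}
\frac1t\int\varphi\ \delta_{tp}F\otimes\delta_{tp}F\,dq\longrightarrow\int_J\varphi\ [F]\otimes[F]\,|p\cdot\bn|\,d\Sigma .
\end{equation}
This is a directional form of the formula of \citet{Pol18}, and we recall the argument. For $f\in BV(\RR;\RR^d)$,
\[
\frac1t\int\varphi\,\delta_tf\otimes\delta_tf=\iint\Big(\frac1t\int\varphi(x)\mathbf 1_{\{x<y,y'\le x+t\}}dx\Big)Df(dy)\otimes Df(dy').
\]
The bracket is bounded and tends to $\varphi(y)\mathbf 1_{\{y=y'\}}$. The limit is therefore the sum of $\varphi\,[f]\otimes[f]$ over the jumps. The left-hand side is at most $2\|\varphi\|_\infty\|f\|_\infty|Df|(\RR)$. Now localize $F$ and slice it along lines parallel to $p$. The variations of the slices are integrable, and on almost every line the jumps of the slice are those of $F$ \citep[Theorems 3.103 and 3.108]{AFP}. Dominated convergence and the area formula give \eqref{eq:BV}.

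Since $DF$ is symmetric, $[F]$ is parallel to $\bn$. Hence $\Theta(t)/t\to\mathscr J_V(\psi)$ when $F\in BV$.

\paragraph{Passage to the quadrature error.}
Let $\beta$ be the $1$-periodic $C^1$ function equal to $r(r-\frac12)(r-1)/6$ on $[0,1]$. Then $\beta''(r)=\{r\}-\frac12$ and $\beta'(0)=\frac1{12}$. By \eqref{eq:trap},
\[
h^{-2}\cQ_h=\int_0^\infty\beta''(r)\,\Xi'(hr)\,dr .
\]
Write $\beta=\beta_1+\beta_2$ with $\beta_1=\chi\beta$. Here $\chi$ is smooth, equal to $1$ on $[0,L]$ and to $0$ beyond $L+1$, with derivatives bounded independently of $L$. Integrating by parts once or twice and using \eqref{eq:blocks}, we get
\[
\Big|\int_0^\infty\beta_2''(r)\,\Xi_j'(hr)\,dr\Big|\lesssim\min\Big(\int_{Lh}^\infty|\Xi_j''|,\ h\int_0^\infty|\Xi_j'''|\Big)\lesssim\min\big((2^jhL)^{-1/4},\,2^jh\big).
\]
The sum over $j$ is $O(L^{-1/5})$, uniformly in $h$. On the other hand, $\beta_1''$ has compact support and bounded variation, so
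\[
\int_0^\infty\beta_1''(r)\,\Xi'(hr)\,dr=-\int_{(0,\infty)}\frac{\Xi(hr)-\Xi(0)}h\,d\beta_1''(r).
\]
For fixed $L$ this is bounded, by \eqref{eq:short}. With \eqref{eq:red2}, we conclude that $b_h(\psi)=O(h^2)$.

If moreover $\Theta(t)/t\to\Theta_0$, the last integral converges to $(a-\Theta_0/2)\int_0^\infty\beta_1''=-(a-\Theta_0/2)/12$. Letting $L\to\infty$, we obtain
\[
\lim_{h\to0}h^{-2}b_h(\psi)=\mathscr R-\frac a{12}+\frac{\Theta_0}{24}.
\]
For a smooth potential $\Theta_0=0$, so the limit is $\mathscr R-a/12$. This quantity is stable. Hence the limit \eqref{eq:classical} exists and equals $\mathscr R-a/12$ for every $F\in\cB^{1/2}$. The values $\Theta_0=0$ and $\Theta_0=\mathscr J_V(\psi)$ give (i) and (ii). \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

\paragraph{A positive formula for $\cQ_h$.}
For $\psi=\psi_*$, uniqueness in Proposition~\ref{prop:poisson} gives $\nabla_pu=p$. So $g=\psi_*-p\cdot F$, and
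\[
\Xi(t)=\sum_{k\ne0}F_k\cdot\overline{(\rho F)_k}\,(1-t^2|k|^2)e^{-t^2|k|^2/2}.
\]
Every term is even in $t$ and has zero integral. Therefore $a=0$ when $\sigma=1/2$, and in all cases
\[
\cQ_h=\frac h2\sum_km(h|k|)\,F_k\cdot\overline{(\rho F)_k}.
\]
Here $m(0)=0$ and, for $r>0$, by Poisson summation,
\begin{equation}\label{eq:m}
m(r)=\sum_{n\in\mathbb Z}(1-n^2r^2)e^{-n^2r^2/2}=\sqrt{\frac2\pi}\sum_{n\ge1}\frac1n\Big(\frac{2\pi n}r\Big)^3e^{-2\pi^2n^2/r^2}.
\end{equation}
These formulas show that $m\ge0$, that $m\gtrsim1$ on $[1,\infty)$, and that $1-m(|\cdot|)$ is a Schwartz function on $\RR^d$. The latter is the Fourier transform of an even Schwartz function $\mathsf k$ of integral one. Thus
\[
\sum_km(h|k|)\,f_k\cdot\overline{v_k}=\frac12\int\mathsf k(y)\,\langle\delta_{hy}f,\delta_{hy}v\rangle\,dy
\]
for real vector fields $f,v\in L^2$. We have the pointwise identity
\[
\delta_yF\cdot\delta_y(\rho F)=|\delta_y(\sqrt\rho F)|^2-F\cdot F(\cdot+y)\,(\delta_y\sqrt\rho)^2,
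\]
and $\sqrt\rho$ is Lipschitz. It follows that
\begin{equation}\label{eq:positive}
\cQ_h=\frac h2\sum_km(h|k|)\,|(\sqrt\rho F)_k|^2+O(h^3).
\end{equation}

\paragraph{Proof of (i) and (iii).}
For any $\psi\in\cS$, \eqref{eq:W0} gives
\[
|\cQ_h|\lesssim h\sum_k\min(1,h|k|)\,|k|\,|\rho_k|\,\|g_k\|_{3/4}.
\]
By \eqref{eq:pair}, this is always $o(h)$, and it is $O(h^{1+2\sigma})$ if $F\in\cB^\sigma$ with $0<\sigma<1/2$. With \eqref{eq:red1} and Theorem~\ref{thm:main}, this proves all the upper bounds.

Conversely, suppose that $b_h(\psi_*)=O(h^{1+2\sigma_*})$ with $0<\sigma_*\le1/2$. If $F\in\cB^\sigma$ for some $\sigma<\sigma_*$, then \eqref{eq:red1} and \eqref{eq:positive} give
\[
\sum_{|k|\ge1/h}|(\sqrt\rho F)_k|^2\lesssim h^{2\sigma_*}+h^{2\sigma+1/30}.
\]
So $F\in\cB^{\min(\sigma_*,\,\sigma+1/60)}$. Starting from $\sigma=0$, we reach $F\in\cB^{\sigma_*}$ in at most thirty steps.

\paragraph{Proof of (ii).}
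Each of the two conditions implies $F\in\cB^{1/2}$, so we may assume that $\Upsilon$ is bounded. Since $a=0$, we have $\mathscr R=\mathscr E_V(\psi_*)$. By \eqref{eq:red2} and \eqref{eq:positive},
\[
h^{-2}b_h(\psi_*)=\mathscr E_V(\psi_*)+\frac12\int_0^\infty m'(r)\,\Upsilon(r/h)\,\frac{dr}r+o(1).
\]
The kernel $m'$ belongs to $L^1(dr/r)$. By \eqref{eq:m}, for real $y$,
\[
\int_0^\infty m'(r)r^{-iy}\frac{dr}r=\sqrt{\frac2\pi}\,\frac{1+iy}{(2\pi)^{1+iy}}\Big(\sum_{n\ge1}n^{-2-iy}\Big)\int_0^\infty x^{3+iy}e^{-x^2/2}dx .
\]
At $y=0$ this equals $\sqrt{2\pi}/6$. If $\Upsilon$ converges, dominated convergence gives the stated limit.

The transform never vanishes, because $\sum_{n\ge2}n^{-2}<1$ and the last integral is a nonzero multiple of a value of the Gamma function. We use the Tauberian theorem of \citet{Wiener}: if the convolution of a bounded function with one integrable kernel having a zero-free Fourier transform converges at $+\infty$, then its convolution with every integrable kernel converges, with the same normalized limit. Apply this in the variable $\log r$. If $h^{-2}b_h(\psi_*)$ converges, then the averages of $\Upsilon$ over $[N,(1+\eps)N]$ converge as $N\to\infty$, to a limit independent of $\eps>0$. Since $\Upsilon(N)/N$ is nonincreasing, $\Upsilon$ itself converges.

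Finally, $\Upsilon_\infty=0$ if and only if $F\in\cB^{1/2}_0$. Together with Theorem~\ref{thm:main}(i), this proves the last assertion of (ii). \qed

\end{document}
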